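# A polynomial-time polylogarithmic approximation for serial lot-sizing with arbitrary capacities and stationary non-speculative holding costs

Claude

*Autonomous unpublished manuscript*

***Abstract.*** We study the serial capacitated lot-sizing problem with $L$ levels, $T$ periods, integer data and total demand $D$. Capacities and nonnegative concave production and distribution costs may vary arbitrarily over levels and periods. Holding costs are linear, constant over time and nondecreasing towards the customer. We give a deterministic algorithm that meets all demands, respects all capacities and has approximation ratio $O(\log^{11}(2LTD))$. It runs in time polynomial in the input length, with an exponent that does not depend on $L$.

***Keywords:*** Capacitated Lot-Sizing; Serial Supply Chain; Approximation Algorithms; Concave Cost Flows.

## 1. Introduction

A single item is produced at the first of $L$ levels and passed from level to level until it reaches a customer, whose demand over $T$ periods is known. Every level can store the item, but can handle only a limited quantity in each period. The Serial Capacitated Lot-Sizing Problem (SCLSP) asks for the cheapest way to serve the demand without backlogging.

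Piñeyro, Viera and Cancela [20] formulate this problem with dynamic costs and capacities. They then assume stationary capacities, and costs under which it always pays to postpone an activity. Their algorithm is exponential in $L$. They ask what can be done for other capacity patterns and for speculative costs, and whether faster procedures can still deliver good solutions.

We address these three questions together. Of the stationary model in [20] we keep only the holding costs: one unit stored at level $\ell$ costs $h^\ell$ per period, with $0\le h^1\le\dots\le h^L$. Demands and capacities are arbitrary nonnegative integers. Production and distribution costs are arbitrary nonnegative concave functions, so set-up charges and unit prices may be speculative. For this model we find, in polynomial time, a feasible plan within a factor

$$O\big(\log^{9}(2LT)\,\log^{2}(2TD)\big)$$

of the optimum, where $D$ is the total demand. To our knowledge, this is the first polynomial-time guarantee with a subpolynomial ratio when the capacities are arbitrary and $L$ is part of the input. The exponents in the ratio and in the running time are large, so the contribution is theoretical.

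The algorithm improves a plan by *transfers* of quantities to later periods, the operation on which the proofs in [20] rest. A good transfer may split and merge at many scales, and guessing the levels and periods where this happens takes superpolynomial time. Our main step removes these guesses, using the fact that stock can always wait. We show that a constant fraction of any transfer can be rearranged, at a polylogarithmic loss in cost, to split and merge according to one fixed hierarchy of the levels. The periods can then be found by bisection.

Section 2 reviews related work and Section 3 defines the model. Section 4 establishes the structure of transfers. Section 5 presents the algorithm and proves the guarantee. Section 6 lists open questions.

## 2. Literature Review

The single-level problem is polynomially solvable with a stationary capacity (Florian and Klein [10]) and NP-hard with arbitrary capacities (Florian et al. [11]). It has a fully polynomial approximation scheme (van Hoesel and Wagelmans [22]). Li [19] gives a constant-factor approximation for one level with several items and non-uniform capacities.

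Work on several levels has concentrated on exact algorithms. Kaminsky and Simchi-Levi [17] treat two stages. Van Hoesel et al. [21] and Hwang et al. [16] allow any number of levels, with a stationary capacity at the first only. Goisque and Rapine [13] give an algorithm polynomial in $L$ and $T$ when batch sizes and capacities are stationary and identical across levels. They also study approximation for batch deliveries [14].

Piñeyro et al. [20] state an $O(T^{3L})$ bound for level-dependent stationary capacities. We do not rely on it, since their procedure can enumerate $2^{T-1}$ plans at a level whose capacity is not binding. Ahmed et al. [1] prove polynomiality when both $L$ and the number of distinct capacities are fixed.

With set-up costs alone, the SCLSP is a capacitated network design problem. Classical guarantees for that problem grow linearly with the flow value (Krumke et al. [18]) or with the size of the largest minimal cut (Carr et al. [4]). In general digraphs it is as hard to approximate as Label Cover [5, 9]. Polynomial-time polylogarithmic ratios are known for Steiner problems in planar digraphs [7, 12], but these have no capacities. Bamas et al. [3] add packing constraints to general dynamic programs, obtaining polylogarithmic violations in quasi-polynomial time.

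We borrow several techniques:

- The latest plan of Section 4.1 is classical in lot-sizing.
- The decomposition of a planar flow by face potentials follows Hassin [15].
- Exponential congestion prices follow Aspnes et al. [2].
- Recursive greedy search with bisection follows Chekuri and Pál [8].
- Polylogarithmic branching with depth $O(\log n/\log\log n)$ follows Chekuri et al. [6].

The new ingredients are the rearrangement in Propositions 4 and 5, and the reduction in Proposition 2, which allows holding costs to be ignored during the search.

## 3. Problem Statement

The data are as follows.

- $D_t\ge0$: the integer demand in period $t$. We write $D_{1t}=D_1+\dots+D_t$ and $D=D_{1T}\ge1$.
- $C^\ell_t\ge0$: the integer capacity of level $\ell$ in period $t$.
- $f^\ell_t$: the cost of the activity (production or distribution). It is concave and nonnegative on $[0,\infty)$, with $f^\ell_t(0)=0$. Its values at integers are integers computable in polynomial time.
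- $h^\ell$: the integer holding rate of level $\ell$, with $0\le h^1\le\dots\le h^L$.

Let $x^\ell_t$ be the activity quantity and $y^\ell_t$ the stock, and put $x^{L+1}_t=D_t$. The problem is

$$\min\ \sum_{\ell=1}^L\sum_{t=1}^T\big\{f^\ell_t(x^\ell_t)+h^\ell y^\ell_t\big\}\tag{P}$$

subject to, for all $\ell$ and $t$,

$$y^\ell_t=y^\ell_{t-1}+x^\ell_t-x^{\ell+1}_t,\qquad y^\ell_0=y^\ell_T=0,\tag{1}$$

$$0\le x^\ell_t\le C^\ell_t,\qquad y^\ell_t\ge0.\tag{2}$$

The functions $f^\ell_t$ are nondecreasing and subadditive. In particular, requiring empty final stocks loses nothing. We assume that (P) is feasible. Its constraints define an integral flow polytope, so there is an integer optimal plan $(x^*,y^*)$. We denote its cost by OPT.

Logarithms are binary unless a base is shown. We fix the parameters

$$n=4(L+1)(T+1),\quad k=\lceil7\log n\rceil,\quad d=1+\lceil\log_kn\rceil,\quad M=2k^4,\quad H=5d+13.$$

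Since $n\ge16$, they satisfy

$$7d\le k,\qquad n\le k^{d-1}\le kn.\tag{3}$$

## 4. The structure of transfers

### 4.1. Reservations and transfers

A *reservation* is an integer vector $z$ with $0\le z^\ell_t\le C^\ell_t$. Its cost is $\sum f^\ell_t(z^\ell_t)$. We add an artificial period 0 with no demand, in which every level has unlimited free capacity.

Write $X^\ell_t=x^\ell_0+\dots+x^\ell_t$ and $X^{L+1}_t=D_{1t}$, so that $y^\ell_t=X^\ell_t-X^{\ell+1}_t$. The *latest plan* of $z$ is defined by

$$X^\ell_T=D,\qquad X^\ell_t=\max\{X^{\ell+1}_t,\ X^\ell_{t+1}-z^\ell_{t+1}\}\quad(0\le t<T).\tag{4}$$

It has nonnegative stocks, and $0\le x^\ell_t\le z^\ell_t$ for $t\ge1$. By backward induction, for every $r$ it has the smallest cumulative quantities among all plans of levels $r,\dots,L$ that serve the demand within $z$. Hence increasing $z$ never increases any $X^\ell_t$.

We call $X^1_0$ the *shortage*. If it is zero, the latest plan is feasible for (P), and its activity cost is at most the cost of $z$. The total stock held at levels $r,\dots,L$ is

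$$E_r=\sum_{t=0}^{T}(X^r_t-D_{1t})\le TD.$$

Let $E^*_r$ be the same quantity for the optimal plan, which does not use period 0.

Given $z$, its latest plan and a level $r$, the *residual network* has nodes $(\ell,t)$ for $r-1\le\ell\le L$ and $0\le t\le T$. Nodes with the same $\ell$ form a *row*, and row $r-1$ is the *top row*. Every row has *waiting arcs* $(\ell,t)\to(\ell,t+1)$, with infinite capacity and no cost. The *arcs of level* $\ell$, for $\ell\ge r$, are:

| Arc | Capacity | Cost |
|---|---|---|
| $(\ell-1,t)\to(\ell,t)$, for $t\ge1$ | $C^\ell_t-x^\ell_t$ | $f^\ell_t$ |
| $(\ell,t)\to(\ell-1,t)$ | $x^\ell_t$ | $0$ |
| $(\ell,t+1)\to(\ell,t)$ | $y^\ell_t$ | $0$ |

This network is planar, has at most $n$ arcs, and has its top row on the outer face. For $t_1<t_2$, a *transfer of $R$ units over $(t_1,t_2)$ at level $r$* is an integer flow of value $R$ from $(r-1,t_2)$ to $(r-1,t_1)$ that respects the capacities.

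**Proposition 1.** Given such a transfer, of cost $c$, we can increase $z$ at an additional cost of at most $c$ so that $X^r_t$ falls by at least $R$ for $t_1\le t<t_2$.

**Proof.** Increase $z^\ell_t$ by the flow on $(\ell-1,t)\to(\ell,t)$, truncating at $C^\ell_t$. By subadditivity this costs at most $c$. Adding the flow to the latest plan gives a plan of levels $r,\dots,L$ within the new reservation.

For $t_1\le t<t_2$, the top-row nodes up to period $t$ contain the sink but not the source, and no waiting arc enters this set. Their net inflow from row $r$ is therefore at least $R$. This net inflow is the decrease of $X^r_t$. The new latest plan has cumulative quantities at least as small. ■

**Proposition 2.** Let $B>0$ with $B\ge\mathrm{OPT}$, and put $\mu=1088\lceil\log(T+1)\rceil$.

(a) If the shortage is $R>0$, there is a transfer of $R$ units over $(0,1)$ at level 1 with cost at most $B$.

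(b) If $E_r>4E^*_r$, there is a transfer at level $r$, of $R$ units over some $(t_1,t_2)$, such that $R\le D$ is a power of two and the cost $c$ satisfies

$$c+\frac BT\le\mu B\,\frac{R\,(t_2-t_1)}{E_r}.\tag{5}$$

**Proof.** On levels $r,\dots,L$, the difference between the optimal plan and the latest plan is a flow in the residual network. It respects the capacities and is conserved outside the top row. It puts at most $x^{*\ell}_t$ on the arc with cost $f^\ell_t$. Decompose it into cycles that avoid the top row, which we discard, and unit paths that meet the top row exactly at their two ends.

For (a), take $r=1$. Exactly $R$ paths end at $(0,0)$, and all start in periods $t\ge1$. Prefixing them with waiting arcs from $(0,1)$ gives the transfer.

For (b), define the *gain* of a path as its starting period minus its final period. Define its *length* as the number of its arcs that run along a row. The gains sum to

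$$\sum_t t\,(x^{*r}_t-x^r_t)=E_r-E^*_r,$$

and the lengths sum to at most $E_r+E^*_r$. Keep the paths whose gain is positive and at least half their length. Their total gain is at least

$$E_r-E^*_r-\tfrac12(E_r+E^*_r)\ge E_r/8.$$

Classify them by the power of two $s$ for which $2s-1\le\text{gain}<4s-1$. There are at most $\tau=\lceil\log(T+1)\rceil$ classes, so for some $s$ the class contains at least $E_r/(32\tau s)$ paths.

Each path of this class starts no earlier than $(j+1)s$ and ends no later than $js$, for some integer $j$. Assign it to one such group $j$. After adding waiting arcs in the top row, the $R_j$ paths of group $j$ form a transfer over $(js,(j+1)s)$. Let $c_j$ be its cost.

A path of group $j$ visits period $js$ and has length less than $8s$. Each arc with a cost is therefore used by at most 16 groups, and $\sum_jc_j\le16B$. There are at most $T$ groups, so $\sum_j(c_j+B/T)\le17B$. Also $\sum_jR_js\ge E_r/(32\tau)$. Some nonempty group thus has

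$$c_j+B/T\le544\,\tau B\,R_js/E_r.$$

There are at most $D$ paths in all. Discarding fewer than half the paths of this group makes their number a power of two and gives (5). ■

It remains to find cheap transfers. Holding costs play no part in that task.

### 4.2. Routes

Fix a residual network and renumber its rows consecutively, giving the top row the number $k^{d-1}$. By (3), all row numbers lie strictly between $0$ and $k^d$.

A *block of order* $a$, for $0\le a\le d$, is an interval $[ik^a,(i+1)k^a]\subseteq[0,k^d]$ with $i$ an integer. The block of order $d$ is the *root*.

- A block of order $a\ge1$ has $k$ *children* of order $a-1$. Its *marked rows* are the multiples of $k^{a-1}$ that it contains.
- A block of order 0 corresponds to one level. Both its rows are marked.

We write $u\preceq v$ if the nodes $u$ and $v$ lie in the same row and $u$ is no later than $v$. A *lot* is a pair $(e,q)$ consisting of a non-waiting arc and a positive size.

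Let $u,v$ lie in marked rows of a block $I$, and let $q\in\{1,k,k^2,\dots\}$. A *route of size $q$ in $I$ from $u$ to $v$* is a multiset of lots obtained by one of the following rules.

1. *Wait.* The empty set, if $u\preceq v$.
2. *Lot.* One lot $(e,q)$, if $I$ has order 0 and $e$ is an arc of its level from $u$ to $v$.
3. *Descent.* A route of size $q$ from $u$ to $v$ in a child of $I$.
4. *Parallel.* The union of $k$ routes of size $q/k$ in $I$ from $u$ to $v$.
5. *Series.* The union of a sequence of routes of size $q$ in $I$ that leads from $u$ to $v$, each starting where the previous one ends.

Unions count multiplicities. The *depth* of a route is the least height of a derivation in which every series step joins at most $2k$ routes. Rules 1 and 2 have height 0.

**Proposition 3.** A route of size $k^j$ in a block of order $a$, with fewer than $k^b$ lots, has depth at most $2(a+j)+b$.

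**Proof.** We use induction on $a+j+b$. If $b=0$ there are no lots. Then $u\preceq v$, and the route is a wait.

Otherwise, write the route as a series of *atoms*, each obtained by one of rules 1–4. Scan the atoms and collect them in a group while the group has fewer than $k^{b-1}$ lots. When an atom would break this bound, close the group, make that atom a part by itself, and start a new group.

This happens fewer than $k$ times, so there are at most $2k$ parts. A group has depth at most $2(a+j)+b-1$ by induction. So does a single atom, because rules 3 and 4 spend one step and lower $a+j$ by one. One series step joins the parts. ■

A *walk of size $q$* is a sequence of routes of size $q$, called *legs*, each starting where the previous one ends. The legs may belong to different blocks. Their ends are the *stops* of the walk. We need two facts.

**(F1)** *If a leg has an end whose row is interior to a block $J$, then the block of the leg is contained in $J$.*

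Indeed, the two blocks must be nested, and a marked row of a block is never interior to a smaller block.

**(F2)** *If the blocks of all legs are contained in $J$, and the ends of the walk lie in marked rows of $J$, then the walk is a route in $J$.*

We prove this by induction on the order of $J$, the case of order 0 being rule 5. Cut the walk at its stops in marked rows of $J$. By (F1), each part is either a single leg of block $J$ or has all its legs within one child. In the second case its ends lie in end rows of that child, so it is a route in the child by induction. Rules 3 and 5 complete the argument.

### 4.3. Rearranging a transfer into a route

The next proposition merges small walks into large ones. As an illustration, suppose that six unit walks cross a row in periods $1,\dots,6$, and that we merge them in pairs on each side of the row. The incoming pairs are complete in periods 2, 4 and 6. The outgoing pairs must be available in periods 1, 3 and 5. By waiting, the first two incoming pairs can continue as the last two outgoing pairs. Only one pair is lost, however long the sequence is.

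**Proposition 4.** Let $m\le M$. Given $km$ walks of size $q$ from $u$ to $v\ne u$, there are at least $m-48dk^2$ walks of size $kq$ from $u$ to $v$ that together use a sub-multiset of the same lots.

**Proof.** *Cutting the walks.* The *rank* of a stop is the largest $\rho$ such that $k^\rho$ divides its row number. Thus $0\le\rho<d$. For $\rho$ at least the rank of $u$, let $I_\rho$ be the block of order $\rho+1$ that has the row of $u$ in its interior. Repeated use of (F1) shows that a walk from $u$ has all its legs within $I_\rho$ until its first stop of rank greater than $\rho$. That stop, if it exists, lies in an end row of $I_\rho$.

Call a stop a *forward record* if its rank exceeds those of all earlier stops. Call it a *backward record* if its rank exceeds those of all later stops. A forward record of rank $\rho$ is $u$ if $u$ has rank $\rho$, and otherwise lies in an end row of $I_{\rho-1}$. So at most two rows can contain forward records of a given rank. The same holds for backward records, by symmetry.

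Cut every walk at all its records. This produces *fragments* of three kinds.

- A fragment from a forward record of rank $\rho$ to the next forward record. It ends in an end row of $I_\rho$, and it is a route in $I_\rho$ by (F2).
- A fragment from the first to the last stop of maximum rank $\rho$. It is also a route in $I_\rho$.
- A fragment between consecutive backward records. This is symmetric to the first kind, with $v$ in place of $u$.

Classify the fragments by kind, by $\rho$, by starting row and by final row. There are at most $3\cdot d\cdot2\cdot2=12d$ classes. The fragments of a class are routes in one common block. Each walk contributes at most one fragment to a class, so a class has at most $kM=2k^5$ members.

*Forming bundles.* Sort each class by starting period and divide it into consecutive *slabs* of $k^3$ fragments, the last possibly smaller. There are at most $2k^2$ slabs. Sort each slab by final period and divide it into consecutive *bundles* of $k$ fragments. Fewer than $k$ fragments of the class are left over.

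By rules 1, 5 and 4, a bundle is a route of size $kq$ from the earliest start to the latest end of its members. Form an auxiliary network with the waiting arcs and with one arc of capacity 1 for each bundle.

*Bounding the cuts.* Let $Z$ be a node set of finite cut capacity, with $u\in Z$ and $v\notin Z$. No waiting arc leaves $Z$, so $Z$ meets each row in a final segment. Each of the $km$ walks has a fragment that *leaves* $Z$, meaning that it starts inside and ends outside. If all members of a bundle leave $Z$, so does the arc of the bundle.

In one class, we count the leaving fragments that belong to no such bundle.

- At most one slab has starts both inside and outside $Z$. It accounts for at most $k^3$ fragments.
- A slab with all starts outside $Z$ accounts for none.
- In a slab with all starts inside $Z$, at most one bundle has ends both inside and outside. These bundles account for at most $2k^2\cdot k$ fragments.
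- The leftovers account for fewer than $k$.

The total is at most $4k^3$. The cut therefore has capacity at least

$$(km-12d\cdot4k^3)/k=m-48dk^2.$$

An integer maximum flow gives that many paths from $u$ to $v$ with no bundle in common. These are the required walks. ■

**Proposition 5.** Let $\varphi$ be an integer flow of value $k^d$, with acyclic support, between two nodes of the top row. There is a route in the root between the same nodes, of size $k^{d+4}$ and depth at most $H$, in which each non-waiting arc $e$ carries fewer than $k^6$ lots, of total size at most $M\varphi_e$.

**Proof.** Add a return arc through the outer face, carrying $k^d$ units. An integer circulation in a plane graph has integer potentials on the faces such that each flow equals the potential on the right of its arc minus that on the left. Give the faces next to the return arc the potentials $0$ and $k^d$.

For each integer $i$, the arcs separating potentials below $i$ from potentials at least $i$ form a circulation with values 0 and 1. By acyclicity, it is empty unless $1\le i\le k^d$, in which case it consists of the return arc and one path $P_i$. Thus $\varphi$ is the sum of the paths $P_i$, and the paths through any arc have consecutive indices.

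Call an index set $\{ik^j+1,\dots,(i+1)k^j\}$ a *band*. Let $J$ be a band of size $k^j$ whose paths all visit $u$ and later $v$. Define a multiset $\mathcal L(J,u,v)$ as follows. For each non-waiting arc $e$, and each maximal band $J'\subseteq J$ whose paths all use $e$ between $u$ and $v$, it contains $M$ copies of $(e,|J'|)$.

We claim that there are $M_j=M-48dk^2j$ walks of size $k^j$ from $u$ to $v$ that together use a sub-multiset of $\mathcal L(J,u,v)$.

Between $u$ and $v$, the arcs common to all paths of $J$ appear on them in the same order, namely a topological order of the support. Each common arc $e$ supplies $M$ legs of size $k^j$: copies of $(e,k^j)$, or waits if $e$ is a waiting arc. This proves the claim for $j=0$.

For $j\ge1$, removing the common arcs leaves stretches, each from some node $u'$ to some node $v'$. In a stretch with $u'\ne v'$, apply the claim to the $k$ sub-bands of size $k^{j-1}$. This gives $kM_{j-1}$ walks, which Proposition 4 turns into $M_j$ walks of size $k^j$. Concatenate these with the legs of the common arcs. By the topological order, an arc that is not common lies in at most one stretch. Its maximal bands in $J$ are its maximal bands in the sub-bands. No lot is therefore overused, and the claim follows.

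For $j=d$, (3) gives $M_d\ge2k^4-k^4=k^4$ walks. The top row is marked in the root, so by (F2) each walk is a route in the root. Four rounds of rule 4 combine $k^4$ of them into a route of size $k^{d+4}$.

The indices of the paths through $e$ form an interval. This interval is the disjoint union of at most $2kd$ maximal bands. Hence $e$ carries at most $2kdM<k^6$ lots, of total size at most $M\varphi_e$. There are fewer than $nk^6\le k^{d+5}$ lots in all. Proposition 3 bounds the depth by $2(2d+4)+d+5=H$. ■

## 5. The algorithm

### 5.1. Searching against the best route

In this subsection, each non-waiting arc $e$ has an integer capacity $U_e\ge1$ and a nondecreasing subadditive cost $g_e$ with $g_e(0)=0$. A route is *admissible* if its lots on each arc $e$ have total size at most $U_e$.

Put $\delta=1/H$ and $\beta=\delta/12$. For positive weights $w$, an integer flow $\varphi$ and a route $S$, define

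$$w[\varphi]_e=w_e(1+\beta/U_e)^{\varphi_e},$$

$$\Psi_w(\varphi)=\sum_e\big(g_e(\varphi_e)+w[\varphi]_e-w_e\big),\qquad
\Lambda_w(S)=\sum_{(e,q)\in S}\Big(g_e(q)+\frac{2\beta w_eq}{U_e}\Big).$$

Waiting arcs are omitted from these sums. The function $\Psi_w$ is nondecreasing, and a comparison arc by arc gives

$$\Psi_w(\varphi+\varphi')\le\Psi_w(\varphi)+\Psi_{w[\varphi]}(\varphi'),\tag{6}$$

$$\Psi_w(\max\{\varphi,\varphi'\})\le\Psi_w(\varphi)+\Psi_w(\varphi').\tag{7}$$

The procedure in Figure 1 either fails or returns an integer flow of value $q$ from $u$ to $v$. The flow may exceed the capacities, and $\Psi_w$ controls by how much.

```
Search(I, q, u, v, w, B, p):
  ξ = δB/(2k);  G = 2k(H+1).                    [Gξ = (1+δ)B]

  1. If u ⪯ v, return q units on waiting arcs.
     If a non-waiting arc e has u ⪯ tail(e) and head(e) ⪯ v, and the
       flow of q units through e has Ψ_w ≤ B, return that flow.
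     If p = 0, fail.

  2. For each child I' of I in which the rows of u and v are marked:
       if Search(I', q, u, v, w, B, p-1) succeeds, return its flow.

  3. If q > 1, set w_1 = w, and for i = 1,...,k:
       find the least c_i in {1,...,G} for which
         Search(I, q/k, u, v, w_i, c_i ξ, p-1) returns a flow φ_i;
       if there is none, go to step 4;
       set w_(i+1) = w_i[φ_i].
     If q > 1 and c_1 + ... + c_k ≤ G, return φ_1 + ... + φ_k.

  4. Keep a table with at most one node for each pair (c, marked row
     of I), 0 ≤ c ≤ G. Initially it holds only u, at c = 0.
     For c = 0,...,G-1, each node a stored at c, each c' in
     {1,...,G-c} and each marked row of I:
       bisect the row for a node b such that
         Search(I, q, a, b, w, c' ξ, p-1) succeeds;
       store b at c + c' if that entry is empty or later than b.
     If a stored node b has b ⪯ v, join the flows leading to b,
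     and return the result. Otherwise fail.
```

Figure 1: The recursive search.

*Bisection* first tests the last node of the row and gives up if that test fails. Otherwise it maintains a successful period and an earlier failed one, initially $T$ and $-1$. It halves the gap until they are adjacent, and returns the successful node. Success need not be monotone along the row. We use only this property: if the test succeeds at all nodes $b\succeq b^*$, bisection returns a node $b\preceq b^*$.

To *join* the flows in step 4, trace the table back to $u$, add a final wait from $b$ to $v$, and take the componentwise maximum of these flows. Every cut from $u$ to $v$ separates the start of one of them from its end, so it has capacity at least $q$ under this maximum. We return an integer flow of value $q$ bounded by the maximum.

**Proposition 6.** Let $p\le H$ and $B>0$.

(a) A flow returned by Search satisfies $\Psi_w(\varphi)\le(1+\delta)^pB$.

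(b) Search succeeds if there is an admissible route $S$ of size $q$ in $I$, from some $u'\succeq u$ to some $v'\preceq v$, with depth at most $p$ and $\Lambda_w(S)\le B$.

**Proof.** We use induction on $p$. Part (a) is immediate for steps 1 and 2. In steps 3 and 4, the budgets of the combined calls sum to at most $G\xi=(1+\delta)B$, so (a) follows from (6) and (7).

For (b), consider the last rule in a derivation of $S$ of least height. A wait is found in step 1. So is a single lot, because $q\le U_e$ implies $(1+\beta/U_e)^q-1\le2\beta q/U_e$. A descent is found in step 2, by induction.

*Parallel.* Let the parts be $S_1,\dots,S_k$, and put $\bar c_j=\lfloor\Lambda_{w_j}(S_j)/\xi\rfloor+1$. We show by induction on $i$ that $\bar c_1+\dots+\bar c_i\le G$ and that $c_i$ exists with $c_i\le\bar c_i$. Suppose this holds before $i$. By (a),

$$\sum_e(w_{i,e}-w_e)\le\sum_{j<i}\Psi_{w_j}(\varphi_j)\le(1+\delta)^{p-1}G\xi\le3B.$$

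The weights only increase and $S$ is admissible, so

$$\sum_{j\le i}\Lambda_{w_j}(S_j)\le\Lambda_{w_i}(S)\le\Lambda_w(S)+2\beta\cdot3B\le(1+\delta/2)B.$$

Rounding adds at most $k\xi=\delta B/2$. Hence $\bar c_1+\dots+\bar c_i\le G$. The call with budget $\bar c_i\xi$ succeeds by the induction on $p$, so $c_i\le\bar c_i$. Step 3 therefore succeeds.

*Series.* Let the parts be $S_1,\dots,S_m$, with $m\le2k$, and let $u_i$ be the end of $S_i$. Put $c_i=\lfloor\Lambda_w(S_i)/\xi\rfloor+1$. Then $\sum_ic_i\le B/\xi+2k=G$.

We claim that the table holds a node $\preceq u_i$ at $c_1+\dots+c_i$. This is true for $i=0$, with $u_0=u'$. If the table holds $a\preceq u_{i-1}$ at the previous index, then the call from $a$ with budget $c_i\xi$ succeeds for every $b\succeq u_i$. Bisection thus finds a node $\preceq u_i$. Since $u_m=v'\preceq v$, step 4 succeeds. ■

### 5.2. Finding a transfer

Define

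$$\kappa=6k^6=O(\log^6n),\qquad\alpha=48H\lceil\log(7k^6n)\rceil=O(\log^2n).$$

**Proposition 7.** There is a polynomial-time procedure that, given $z$, $r$, $t_1<t_2$, an integer $R\ge1$ and a rational $B>0$, either fails or returns a transfer over $(t_1,t_2)$ at level $r$ of at least $R/\alpha$ units and cost at most $\kappa B$. It succeeds whenever such a transfer of $R$ units and cost at most $B$ exists.

**Proof.** Let $\sigma=R/(2k^d)$, and measure flow in units of $\theta=\sigma/M$. For a non-waiting arc with residual capacity $C_e$ and cost $f_e$, put

$$U_e=\lfloor C_e/\theta\rfloor,\qquad g_e(q)=f_e(\lceil\theta q\rceil),\qquad w_e=B/n.$$

Arcs with $U_e=0$ are not used. The functions $g_e$ are nondecreasing and subadditive. Call Search in the root, between the two ends of the transfer, with size $k^{d+4}$, budget $2k^6B$ and $p=H$.

*Success.* Suppose a transfer of $R$ units and cost at most $B$ exists. Cancel its cycles, decompose it into at most $n$ paths, and round each path flow down to a multiple of $\sigma$. This loses at most $n\sigma\le R/2$. After discarding any surplus, we have a flow $\sigma\varphi^*$, where $\varphi^*$ is integer and acyclic with value $k^d$.

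We have $M\varphi^*_e\le U_e$. Since the original transfer was integer, we also have $\sum_eg_e(M\varphi^*_e)\le B$. The route $S$ given by Proposition 5 is therefore admissible, and

$$\Lambda_w(S)\le k^6B+2\beta B\le2k^6B.$$

Search succeeds by Proposition 6(b).

*Output.* Any returned flow $\varphi$ has $\Psi_w(\varphi)\le6k^6B$. It follows that $\sum_eg_e(\varphi_e)\le\kappa B$ and

$$2^{\beta\varphi_e/U_e}\le(1+\beta/U_e)^{\varphi_e}\le7k^6n.$$

Thus $\varphi_e\le\alpha U_e/4$. The flow $\theta\varphi$ has value $R/4$, so $4\theta\varphi/\alpha$ has value $R/\alpha$ and respects the residual capacities. Compute an integer maximum flow under the bounds $\lceil4\theta\varphi_e/\alpha\rceil$. These bounds are at most $C_e$ and at most $\lceil\theta\varphi_e\rceil$. The result is the required transfer.

*Running time.* A block has at most $k+1$ marked rows, and $G=O(k^2)$. Each call therefore makes $O(k^2G^2\log(T+1))=k^{O(1)}$ recursive calls. The recursion has depth $H=5d+13$, so by (3) the total number of calls is $k^{O(d)}=n^{O(1)}$.

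By induction, a flow returned by a call of size $q$ has all entries at most $q\le k^{d+4}=n^{O(1)}$. All weights and budgets are consequently rationals of polynomial length. The work within a call includes at most one maximum flow computation and is polynomial. ■

### 5.3. Solving the SCLSP

Figure 2 shows the algorithm for a guess $B$ of the optimal cost. Transfers are found by Proposition 7 and applied by Proposition 1. The latest plan is recomputed after each one.

```
Plan(B):
  z = 0.

  Phase 1. While the shortage R is positive:
    seek a transfer at level 1 over (0,1), with target R and budget B;
    apply it, or fail if none is returned.

  Phase 2. For i = 0,...,⌈log(TD)⌉:
    let r be the first level with h^r > B/2^i (skip i if there is none);
    while E_r > 4(2^i - 1):
      for all t1 < t2 and powers of two R ≤ D with R(t2-t1) ≥ E_r/(μT),
        seek a transfer at level r over (t1,t2), with target R and
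        budget μBR(t2-t1)/E_r;
      apply the first one returned, or fail if there is none.

  Return the latest plan of z.
```

Figure 2: The algorithm for a given guess $B$.

**Theorem.** Consider the SCLSP of Section 3, with arbitrary integer demands and capacities, nonnegative concave activity costs, and stationary linear holding costs with $0\le h^1\le\dots\le h^L$. A feasible plan of cost

$$O\big(\log^9(2LT)\,\log^2(2TD)\big)\cdot\mathrm{OPT}$$

can be computed deterministically in time polynomial in the input length.

**Proof.** *Plan does not fail if $B\ge\mathrm{OPT}$.* For Phase 1 this follows from Propositions 2(a) and 7. In Phase 2, monotonicity of the holding rates gives $h^rE^*_r\le B$, so the integer $E^*_r$ is at most $2^i-1$. Inside the loop we thus have $E_r>4E^*_r$. The transfer of Proposition 2(b) is within its budget by (5). The term $B/T$ in (5) also gives $R(t_2-t_1)\ge E_r/(\mu T)$, so its parameters are among those tried.

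The remaining bounds hold for every $B>0$.

*Phase 1.* Each iteration removes at least a fraction $1/\alpha$ of the integer shortage and costs at most $\kappa B$. There are at most $1+\alpha\ln D$ iterations. The shortage then stays at zero, because $z$ only increases. Any plan returned is therefore feasible.

*Phase 2.* An iteration lowers $E_r$ by some $\Delta\ge R(t_2-t_1)/\alpha$, at a cost of at most $\alpha\kappa\mu B\,\Delta/E_r$. Since $E_r$ is an integer no larger than $TD$, the ratios $\Delta/E_r$ sum to at most $1+\ln(TD)$ for each $i$. Moreover $\Delta\ge E_r/(\alpha\mu T)$, so the number of iterations is polynomial. Over both phases, the final reservation costs

$$O\big(\alpha\kappa\mu\log^2(2TD)\big)\,B,$$

and this bounds the activity cost of the plan.

*Holding costs.* No $E_r$ ever increases, so all the bounds reached in Phase 2 hold at the end.

- Levels with $h^\ell>B$ hold no stock.
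- For $1\le i\le\lceil\log(TD)\rceil$, the levels with $B/2^i<h^\ell\le B/2^{i-1}$ have total stock below $4\cdot2^i$. This costs at most $8B$.
- The remaining levels have $h^\ell\le B/(TD)$ and total stock at most $TD$. This costs at most $B$.

Consequently, any plan returned costs at most $\Gamma B$, for an explicit integer $\Gamma=O(\log^9n\,\log^2(2TD))$.

*Choosing $B$.* Start with $B=1/(2\Gamma)$ and double $B$ until Plan succeeds. If $\mathrm{OPT}=0$, the first guess succeeds with an integer cost of at most $1/2$, which is zero. Otherwise the successful guess is at most $2\,\mathrm{OPT}$, and it is reached after polynomially many trials. ■

## 6. Conclusions and future research

With stationary linear holding rates that do not decrease downstream, the SCLSP has a polynomial-time polylogarithmic approximation for any number of levels, any capacity pattern and any nonnegative concave activity costs. Beyond the existence of an integer optimum, we used only that activity costs are nondecreasing and subadditive. The same guarantee therefore holds, relative to the best integer plan, for costs such as a fixed charge per truck.

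Three questions remain open.

- We have no super-constant lower bound, so a constant ratio may be attainable. Removing the dependence on $D$ would already be of interest.
- Holding rates that vary freely with both level and period are not covered, even when they are non-speculative. The obstacle is the reduction of Section 4.1, since the search itself never uses holding costs.
- Storage limits are not covered, because Proposition 4 needs unrestricted waiting. Handling them in polynomial time appears to require another way of merging small walks.
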